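\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\res}{res}
\allowdisplaybreaks

\title{A Short Convergence Proof for Primal-Dual Bilevel Optimization\\ with Multiple Inner Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bilevel problems whose inner objective has many minimizers can be treated as constrained problems through the inner value function. Sow, Ji, Guan and Liang took this route and showed that their Proximal-PDBO algorithm reaches an $\epsilon$-KKT point with $\tilde{\cO}(\epsilon^{-3/2})$ gradient evaluations. Their proof combines implicit differentiation, three accuracy bounds for each proximal subproblem, and an external convergence theorem for inexact proximal point methods. We give a short, self-contained proof. A sum of two squares yields a single inequality for the inner loop. Evaluating that inequality at the multiplier of the \emph{next} subproblem gives the descent of the outer loop in one line. Only textbook facts about convex functions are used.
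\end{abstract}

\section{Introduction}

Hyperparameter tuning and meta-learning both select one group of variables subject to the optimality of another. They are instances of the bilevel problem
\begin{equation}\label{eq:prob}
\min_{x\in\cX,\;y\in\mathcal S_x} f(x,y),\qquad \mathcal S_x=\argmin_{y\in\cY}g(x,y).
\end{equation}
When $g(x,\cdot)$ is only convex, $\mathcal S_x$ may contain many points, and there is no solution map to differentiate.

For this case, Sow, Ji, Guan and Liang \cite{sow} relax \eqref{eq:prob} to a problem with one smooth nonconvex constraint. Their Proximal-PDBO algorithm forms $K$ convex proximal subproblems, runs $T$ primal-dual steps on each, and estimates the constraint at every step by $N$ gradient steps. Their main theorem \cite[Theorem 2]{sow} bounds the KKT error by $\cO(1/K)+\cO(1/T^2)$ plus a term that is geometrically small in $N$. The proof takes a long appendix, and it delegates the outer loop to \cite[Theorem 3.17]{boob}.

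{\em Our aim is to prove this rate, for the same algorithm and under the same assumption, by a short argument that includes the outer loop.}

\subsection{Our Contributions}

The main result is Theorem~\ref{thm:main}. Section~\ref{sec:rate} compares it with the printed statement in \cite{sow}, parts of which need correction. The proof is simpler in three places.

{\bf A one-line outer loop.} In \cite{sow}, the optimality gap, the constraint violation and the distance to the solution are extracted separately and passed to the theorem of \cite{boob}. We keep one Lagrangian inequality, valid for every multiplier in an interval, and insert the multiplier of the next subproblem. The resulting chain \eqref{eq:chain} telescopes. It needs neither a feasible start nor any tracking of infeasibility.

{\bf An inner loop with no cross term.} The analysis in \cite{sow} carries a signed extrapolation term, bounds it by Young's inequality, and treats it again at the last step. We absorb the extrapolation into the dual variable. The potential is then a sum of two squares, and its final value can be dropped.

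{\bf Regularity without second derivatives.} Two comparisons of function values give the gradient, smoothness and weak convexity of the constraint together. They replace the chain-rule, Hessian and implicit-function computations in \cite{sow}, and they remain valid when the inner minimizer lies on the boundary of $\cY$. They also show that the proximal weight need not grow as the smoothing parameter shrinks.

\subsection{Related Works}

\noindent{\bf Bilevel optimization through value functions.} The algorithms, the form of the stepsizes and the Slater-point bound on the multipliers are due to \cite{sow}. We know of no other proof of their theorem. Later KKT guarantees, such as \cite{lu,ait}, concern different algorithms and assumptions. Lemma~\ref{lem:reg} combines two known principles: a minimum of uniformly smooth functions is weakly concave, and partial minimization preserves weak convexity. See \cite{at,gao} for their use in bilevel optimization.

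\noindent{\bf Accelerated primal-dual methods.} The inner iteration is an inexact version of the method of Hamedani and Aybat \cite{ha}, who extended \cite{cp} to nonbilinear coupling and proved a $1/T^2$ gap bound with exact gradients. Our primal estimate is the standard one. Our change of dual variable adapts the known identification of the forward-reflected-backward step \cite{mt} with Tseng's method \cite{tseng} run with a past evaluation; see \cite{bohm,td}.

\noindent{\bf Proximal methods with nonconvex constraints.} Adding proximal terms to both objective and constraint goes back to \cite{boob,ma}; see also \cite{jg}. As in those works, the exact solution of a subproblem certifies the KKT conditions. Our outer potential is the optimal value of the subproblem, in the spirit of the Moreau envelope analyses of \cite{dd,hl}.

\section{Problem Formulation}

Let $\cX\subset\mathbb R^p$ and $\cY\subset\mathbb R^d$ be nonempty, compact and convex. Write $z=(x,y)\in\cZ=\cX\times\cY$, and denote the Taylor remainder of a function $\phi$ by
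\[
\cR_\phi(z',z)=\phi(z')-\phi(z)-\langle\nabla\phi(z),z'-z\rangle .
\]
Norms are Euclidean and $\Pi$ denotes projection. The following is Assumption 1 of \cite{sow}.

\begin{assumption}\label{ass:main}
On $\cZ$, the gradients $\nabla f$ and $\nabla g$ are Lipschitz with constants $\rho_f,\rho_g>0$, and $\cR_g(z',z)\ge-\frac{\rho_g}{2}\|x'-x\|^2$. In particular, $g(x,\cdot)$ is convex.
\end{assumption}

Fix $\alpha,\delta>0$ and put $\tilde g(x,y)=g(x,y)+\frac\alpha2\|y\|^2$. Let $\tilde y^*(x)$ be the minimizer of $\tilde g(x,\cdot)$ on $\cY$, and let $\tilde g^*(x)$ be the minimum. The relaxation of \eqref{eq:prob} studied in \cite{sow} is
\begin{equation}\label{eq:relax}
\min_{z\in\cZ}f(z)\quad\text{s.t.}\quad \tilde h(z):=g(z)-\tilde g^*(x)-\delta\le0 .
\end{equation}
For every $x\in\cX$ we have $\tilde h(x,\tilde y^*(x))\le-\delta$.

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{ass:main}, $\tilde h$ has gradient $\nabla\tilde h(z)=\nabla g(z)-(\nabla_xg(x,\tilde y^*(x));0)$ on $\cZ$, and
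\[
-\rho_g\|x'-x\|^2\le\cR_{\tilde h}(z',z)\le\rho_g\|z'-z\|^2 .
\]
\end{lemma}

We use the constants
\[
D=\operatorname{diam}\cZ,\quad D_\phi=\max_\cZ\phi-\min_\cZ\phi,\quad L_g=\max_\cZ\|\nabla g\|,\quad R=\max_{y\in\cY}\|y\|,\quad q=\frac{\rho_g}{\rho_g+2\alpha}<1 .
\]
The notation $\cO(\cdot)$ hides only problem constants and fixed algorithm parameters. It hides no dependence on $K$, $T$, $N$ or the dimensions.

\section{Primal-Dual Bilevel Optimizer (PDBO)}

\subsection{PDBO Algorithm}

PDBO is applied to $\min_{z\in\cZ}\{F(z):H(z)\le0\}$, where $F$ and $H$ are $f$ and $\tilde h$, possibly with known quadratics added. The Lagrangian is $\cL(z,\lambda)=F(z)+\lambda H(z)$. Given $\mu,B,M,t_0>0$, set
\begin{equation}\label{eq:steps}
\gamma_t=t+t_0+1,\qquad \eta_t=\frac{\mu\gamma_t}{2},\qquad \frac1{\tau_t}=\frac{\mu t}{4M^2},\qquad \theta_t=\frac{\gamma_{t-1}}{\gamma_t}.
\end{equation}

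\begin{algorithm}[h]
\caption{PDBO \cite{sow}}\label{alg:pdbo}
\begin{algorithmic}[1]
\STATE {\bf Input:} $z_0\in\cZ$, $\lambda_0$, and $T,N\ge1$. Put $\hat H_{-1}=0$ (its value is irrelevant, as $1/\tau_0=0$).
\FOR{$t=0,\dots,T-1$}
\STATE From any $\hat y_0\in\cY$, take $N$ steps $\hat y_{n+1}=\Pi_\cY\big(\hat y_n-\frac{2}{\rho_g+2\alpha}\nabla_y\tilde g(x_t,\hat y_n)\big)$.
\STATE Let $\hat H_t$ and $\hat G_t$ be $H(z_t)$ and $\nabla H(z_t)$, computed with $\hat y_N$ in place of $\tilde y^*(x_t)$.
\STATE $\lambda_{t+1}=\Pi_{[0,B]}\big(\lambda_t+\frac1{\tau_t}((1+\theta_t)\hat H_t-\theta_t\hat H_{t-1})\big)$
\STATE $z_{t+1}=\Pi_\cZ\big(z_t-\frac1{\eta_t}(\nabla F(z_t)+\lambda_{t+1}\hat G_t)\big)$
\ENDFOR
\STATE {\bf Output:} $\bar z=\Gamma_T^{-1}\sum_{t=0}^{T-1}\gamma_tz_{t+1}$, where $\Gamma_T=\sum_{t=0}^{T-1}\gamma_t$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Rate of PDBO}

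The next conditions describe the convex problems that PDBO solves. They will hold automatically for the proximal subproblems.

\begin{assumption}\label{ass:convex}
$H$ is convex and $M$-Lipschitz, $\min_\cZ H\le-\delta$, and $B\ge D_F/\delta$. For all $\lambda\in[0,B]$ and $z,z'\in\cZ$,
\begin{equation}\label{eq:curv}
\frac\mu2\|z'-z\|^2\le\cR_{\cL(\cdot,\lambda)}(z',z)\le\frac{\mu t_0}{4}\|z'-z\|^2 .
\end{equation}
\end{assumption}

Let $z^*$ be the unique minimizer of $F$ subject to $H\le0$.

\begin{theorem}\label{thm:inner}
Under Assumptions~\ref{ass:main} and~\ref{ass:convex}, the output of Algorithm~\ref{alg:pdbo} satisfies
\begin{equation}\label{eq:gap}
\cL(\bar z,\lambda)\le F(z^*)+\Delta\quad\text{for every }\lambda\in[0,B],\qquad\text{where }\Delta=\cO(1/T^2)+\cO(q^N).
\end{equation}
\end{theorem}

This is all that the outer loop needs. It also contains the convex-case result \cite[Theorem 1]{sow}.

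\begin{corollary}\label{cor:convex}
Let Assumption~\ref{ass:main} hold, with $f$ $\mu$-strongly convex and $\tilde h$ convex. Run Algorithm~\ref{alg:pdbo} on \eqref{eq:relax} with $B\ge D_f/\delta+1$, $t_0\ge2(\rho_f+2B\rho_g)/\mu$, and a Lipschitz constant $M$ of $\tilde h$. Then
\[
\max\big\{f(\bar z)-f(z^*),\ [\tilde h(\bar z)]_+,\ \|\bar z-z^*\|^2\big\}=\cO(1/T^2)+\cO(q^N).
\]
\end{corollary}

\section{Proximal-PDBO Algorithm}

\subsection{Algorithm Design}

In the nonconvex case, PDBO is run on a sequence of convexified problems, each centered at the previous output.

\begin{algorithm}[h]
\caption{Proximal-PDBO \cite{sow}}\label{alg:prox}
\begin{algorithmic}[1]
\STATE {\bf Input:} any $\tilde z_0\in\cZ$, a weight $\rho$, and $K,T,N\ge1$.
\FOR{$k=1,\dots,K$}
\STATE Put $f_k(z)=f(z)+\rho_f\|z-\tilde z_{k-1}\|^2$ and $\tilde h_k(z)=\tilde h(z)+\rho\|x-\tilde x_{k-1}\|^2$.
\STATE Let $\tilde z_k$ be the output of Algorithm~\ref{alg:pdbo} for $(F,H)=(f_k,\tilde h_k)$, with $z_0=\tilde z_{k-1}$ and $\lambda_0=0$.
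\ENDFOR
\STATE {\bf Output:} $\tilde z_{\hat k}$, with $\hat k$ uniform on $\{1,\dots,K\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Rate of Proximal-PDBO}\label{sec:rate}

Let $\cN(z)$ be the normal cone of $\cZ$ at $z$, and put $\res(z,\lambda)=\operatorname{dist}\big(\nabla f(z)+\lambda\nabla\tilde h(z),-\cN(z)\big)$.

\begin{definition}[\cite{boob}]\label{def:kkt}
A random $\hat z\in\cZ$ is a \emph{stochastic $\epsilon$-KKT point} of \eqref{eq:relax} if there are random $z\in\cZ$ and $\lambda\ge0$ with $\tilde h(z)\le0$ and
\[
\mathbb E\|z-\hat z\|^2\le\epsilon,\qquad \mathbb E|\lambda\tilde h(z)|\le\epsilon,\qquad \mathbb E\big[\res(z,\lambda)^2\big]\le\epsilon .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold. Run Algorithm~\ref{alg:prox} with the schedule \eqref{eq:steps}, where
\[
\mu=\rho_f,\qquad \rho\ge\rho_g,\qquad B\ge\frac{D_f+\rho_fD^2}{\delta},\qquad t_0\ge6+\frac{8B\rho}{\rho_f},
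\]
and $M$ is a common Lipschitz constant of the $\tilde h_k$; the value $M=2L_g+2\rho D$ always qualifies. Then $\tilde z_{\hat k}$ is a stochastic $\epsilon$-KKT point of \eqref{eq:relax} with
\[
\epsilon=\cO(1/K)+\cO(1/T^2)+\cO(q^N).
\]
\end{theorem}

Making each of the three terms at most $\epsilon/3$ gives the complexity.

\begin{corollary}
A stochastic $\epsilon$-KKT point is reached with $K=\cO(1/\epsilon)$, $T=\cO(1/\sqrt\epsilon)$ and $N=\cO(\log(1/\epsilon))$, hence with $\tilde\cO(\epsilon^{-3/2})$ gradient evaluations.
\end{corollary}

\noindent{\bf Relation to the printed statement.} The values in \cite{sow} are $\rho=\rho_g+\rho_g^2/(2\alpha)$, $B=(D_f+\rho_fD^2)/\delta+1$ and $t_0=6+8B\rho/\rho_f$. All three are admissible above. The remaining differences are as follows.
\begin{enumerate}
\item The KKT definition printed in \cite{sow} omits the factor $\lambda$ and the square on the residual. Both are present in \cite{boob}, whose theorem supplies the conclusion there. Appendix~\ref{app:reading} shows that the bound fails without the square. Also, the printed theorem points to the unrelaxed problem, whereas its KKT definition and its proof concern \eqref{eq:relax}.
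\item The term $\cO(e^{-N})$ in \cite{sow} abbreviates $(1-\frac{\alpha}{\rho_g+2\alpha})^N$, as the explicit bounds there show. Our $q^N$ is smaller.
\item The theorem in \cite{sow} asks for $\tau_t=\cO(1/t)$, which \eqref{eq:steps} satisfies. The appendix of \cite{sow} takes $M=L_g$ and uses $L_g$ as a Lipschitz constant of the constraint. Whenever it is one, our theorem covers that choice. It need not be one, because $\tilde h_k$ contains the term $\rho\|x-\tilde x_{k-1}\|^2$, and in that case we make no claim for $M=L_g$.
\item Our $\theta_t$ is the one in the appendix of \cite{sow}. The main text there prints $\gamma_{t+1}/\gamma_t$, and Appendix~\ref{app:reading} covers that choice too.
\item In the printed estimate of $\tilde h_k$, we read $\rho_h$ and $\tilde x_k$ as misprints for $\rho$ and $\tilde x_{k-1}$.
\end{enumerate}

\section{Conclusion}

The rate of Proximal-PDBO follows from the single inequality \eqref{eq:gap}, used twice. At the multiplier of the current subproblem, it places the iterate near the exact subproblem solution. At the multiplier of the next subproblem, it makes the optimal values decrease up to the inner error. The outer argument therefore applies unchanged to any inner solver that satisfies \eqref{eq:gap}.

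\newpage
\appendix
\noindent\textbf{\Large Supplementary Materials}

\section{Proof of Lemma~\ref{lem:reg}}

Put $w=\tilde y^*(x)$, $w'=\tilde y^*(x')$ and $\ell=\tilde g^*(x)+\langle\nabla_xg(x,w),x'-x\rangle$. Smoothness of $g$ gives
\[
\tilde g^*(x')\le\tilde g(x',w)\le\ell+\tfrac{\rho_g}{2}\|x'-x\|^2 .
\]
Since $\cR_{\tilde g}\ge\cR_g$, Assumption~\ref{ass:main} and then the optimality of $w$ give
\[
\tilde g^*(x')=\tilde g(x',w')\ge\ell+\langle\nabla_y\tilde g(x,w),w'-w\rangle-\tfrac{\rho_g}{2}\|x'-x\|^2\ge\ell-\tfrac{\rho_g}{2}\|x'-x\|^2 .
\]
So $\tilde g^*$ has gradient $\nabla_xg(x,w)$ on $\cX$, and $|\cR_{\tilde g^*}|\le\frac{\rho_g}{2}\|x'-x\|^2$. The lemma follows from $\cR_{\tilde h}=\cR_g-\cR_{\tilde g^*}$ and $-\frac{\rho_g}{2}\|x'-x\|^2\le\cR_g\le\frac{\rho_g}{2}\|z'-z\|^2$. \qed

\section{Proof of Theorem~\ref{thm:inner}}

\subsection{Supporting Lemmas}

Let $S$ be closed and convex, $a^+=\Pi_S(a+v)$ and $c\in S$. The inequality $\langle a+v-a^+,c-a^+\rangle\le0$ rearranges to
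\begin{equation}\label{eq:proj}
\|a^+-c\|^2\le\|a-c\|^2-\|a^+-a\|^2+2\langle v,a^+-c\rangle .
\end{equation}
Here $a$ need not lie in $S$. We need two more standard facts.

\begin{lemma}\label{lem:bias}
Under Assumption~\ref{ass:main}, both $|\hat H_t-H(z_t)|$ and $\|\hat G_t-\nabla H(z_t)\|$ are at most $b:=(L_g+\alpha R+\rho_g)Dq^N$.
\end{lemma}

\begin{proof}
Line 3 of Algorithm~\ref{alg:pdbo} iterates the map $y\mapsto\Pi_\cY\big(q\,[y-\frac{2}{\rho_g}\nabla_yg(x_t,y)]\big)$, which fixes $\tilde y^*(x_t)$. A gradient step of size $2/\rho_g$ on a convex $\rho_g$-smooth function is nonexpansive.\footnote{Convexity and smoothness on $\cY$ suffice. Work in the affine hull of $\cY$, since $\Pi_\cY$ ignores the orthogonal component. For a $C^2$ function the Hessian has spectrum in $[0,\rho_g]$, so the Jacobian of the step has norm at most $1$. The general case follows by mollification in the relative interior and by continuity.} So the map is a $q$-contraction, and $\|\hat y_N-\tilde y^*(x_t)\|\le Dq^N$. Finally, $\tilde g(x_t,\cdot)$ is $(L_g+\alpha R)$-Lipschitz and $\nabla_xg(x_t,\cdot)$ is $\rho_g$-Lipschitz.
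\end{proof}

\begin{lemma}\label{lem:mult}
Under Assumption~\ref{ass:convex}, there is $\lambda^*\in[0,D_F/\delta]$ with $\lambda^*H(z^*)=0$, $\nabla_z\cL(z^*,\lambda^*)\in-\cN(z^*)$, and
\begin{equation}\label{eq:growth}
F(z^*)+\tfrac\mu2\|z-z^*\|^2\le\cL(z,\lambda^*)\qquad\text{for all }z\in\cZ .
\end{equation}
\end{lemma}

\begin{proof}
Slater's theorem \cite[Proposition 5.3.1]{bert} states that a convex program with finite value and a strictly feasible point has a multiplier $\lambda^*\ge0$ for which $\inf_\cZ\cL(\cdot,\lambda^*)$ equals that value. Thus $F(z^*)\le\cL(z,\lambda^*)$ on $\cZ$. A point $z$ with $H(z)\le-\delta$ gives $\lambda^*\le D_F/\delta$. The point $z=z^*$ gives $\lambda^*H(z^*)=0$, so $z^*$ minimizes $\cL(\cdot,\lambda^*)$. First-order optimality and \eqref{eq:curv} give the other two claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inner}}

Fix $\lambda\in[0,B]$. Write $H_t=H(z_t)$, $r_t=\|z_t-z^*\|$ and $d_t=\|z_{t+1}-z_t\|$. For $t\ge1$ define
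\[
\beta_t=\gamma_t\tau_t,\qquad u_t=\lambda_t+\frac{\gamma_{t-1}}{\beta_t}(H_t-H_{t-1}),\qquad E_t=\gamma_{t-1}\eta_{t-1}r_t^2+\beta_t(u_t-\lambda)^2 .
\]
The sequence $\beta_t=\frac{4M^2}{\mu}\big(1+\frac{t_0+1}{t}\big)$ is decreasing. Let $1\le t\le T-1$.

\medskip\noindent{\bf Primal square.} Apply \eqref{eq:proj} to the update of $z$ and use Lemma~\ref{lem:bias}. Then split $z^*-z_{t+1}=(z^*-z_t)+(z_t-z_{t+1})$ and use the two sides of \eqref{eq:curv}:
\begin{align*}
\eta_t(r_{t+1}^2-r_t^2+d_t^2)&\le2\langle\nabla_z\cL(z_t,\lambda_{t+1}),z^*-z_{t+1}\rangle+2BDb\\
&\le2\big[\cL(z^*,\lambda_{t+1})-\cL(z_{t+1},\lambda_{t+1})\big]-\mu r_t^2+\tfrac{\mu t_0}{2}d_t^2+2BDb .
\end{align*}
We have $\cL(z^*,\lambda_{t+1})\le F(z^*)$ and $\eta_t-\frac{\mu t_0}{2}=\frac{\mu(t+1)}{2}$. Also $\gamma_t(\eta_t-\mu)\le\gamma_{t-1}\eta_{t-1}$, because $\gamma_t(\gamma_t-2)\le(\gamma_t-1)^2$. Multiplying by $\gamma_t$ gives
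\begin{equation}\label{eq:primal}
\gamma_t\eta_tr_{t+1}^2\le\gamma_{t-1}\eta_{t-1}r_t^2+\gamma_t\Big[2F(z^*)-2\cL(z_{t+1},\lambda_{t+1})-\tfrac{\mu(t+1)}{2}d_t^2+2BDb\Big].
\end{equation}

\medskip\noindent{\bf Dual square.} Since $\gamma_{t-1}/\beta_t=\theta_t/\tau_t$, the dual update reads $\lambda_{t+1}=\Pi_{[0,B]}\big(u_t+(H_t+e_t)/\tau_t\big)$, where $|e_t|\le3b$ by Lemma~\ref{lem:bias}. So $\beta_{t+1}\le\beta_t$ and \eqref{eq:proj} give
\[
\beta_{t+1}(\lambda_{t+1}-\lambda)^2\le\beta_t(u_t-\lambda)^2+2\gamma_t(\lambda_{t+1}-\lambda)H_t+6\gamma_tBb .
\]
By the definition of $u_{t+1}$,
\[
\beta_{t+1}(u_{t+1}-\lambda)^2=\beta_{t+1}(\lambda_{t+1}-\lambda)^2+2\gamma_t(\lambda_{t+1}-\lambda)(H_{t+1}-H_t)+\frac{\gamma_t^2}{\beta_{t+1}}(H_{t+1}-H_t)^2 .
\]
The last term is at most $\gamma_tM^2d_t^2/\tau_{t+1}=\gamma_t\frac{\mu(t+1)}{4}d_t^2$. Combining the two displays,
\begin{equation}\label{eq:dual}
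\beta_{t+1}(u_{t+1}-\lambda)^2\le\beta_t(u_t-\lambda)^2+\gamma_t\Big[2(\lambda_{t+1}-\lambda)H_{t+1}+\tfrac{\mu(t+1)}{4}d_t^2+6Bb\Big].
\end{equation}

\medskip\noindent{\bf Summation.} Adding \eqref{eq:primal} and \eqref{eq:dual} cancels $\lambda_{t+1}H_{t+1}$:
\begin{equation}\label{eq:onestep}
2\gamma_t\big[\cL(z_{t+1},\lambda)-F(z^*)\big]\le E_t-E_{t+1}-\gamma_t\tfrac{\mu(t+1)}{4}d_t^2+2\gamma_tB(D+3)b .
\end{equation}
For $t=0$ the left side is at most $2\gamma_0(D_F+BMD)$, since $H_1\le H(z^*)+MD\le MD$. This bound and $E_1$ add up to at most
\[
C:=2\gamma_0(D_F+BMD)+\gamma_0\eta_0D^2+\beta_1(B+MD/\tau_1)^2 .
\]
Sum over $t=0,\dots,T-1$ and divide by $2\Gamma_T\ge T^2$. As $E_T\ge0$ and $\cL(\cdot,\lambda)$ is convex, we obtain \eqref{eq:gap} with $\Delta=C/T^2+B(D+3)b$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Assumption~\ref{ass:convex} holds for $(f,\tilde h)$ by Lemma~\ref{lem:reg}. Taking $\lambda=0$ in \eqref{eq:gap} gives $f(\bar z)-f(z^*)\le\Delta$. Taking $\lambda=\lambda^*$ and $\lambda=\lambda^*+1$, and using \eqref{eq:growth}, gives $\frac\mu2\|\bar z-z^*\|^2\le\Delta$ and $\tilde h(\bar z)\le\Delta$.
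\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\noindent{\bf The subproblems satisfy Assumption~\ref{ass:convex}.} By Assumption~\ref{ass:main}, Lemma~\ref{lem:reg} and $\rho\ge\rho_g$,
\[
\tfrac{\rho_f}{2}\|z'-z\|^2\le\cR_{f_k}(z',z)\le\tfrac{3\rho_f}{2}\|z'-z\|^2,\qquad 0\le\cR_{\tilde h_k}(z',z)\le2\rho\|z'-z\|^2 .
\]
So $\tilde h_k$ is convex, and \eqref{eq:curv} holds by the choice of $t_0$. Moreover,
\[
\|\nabla\tilde h_k\|\le2L_g+2\rho D,\qquad \tilde h_k\big(\tilde x_{k-1},\tilde y^*(\tilde x_{k-1})\big)\le-\delta,\qquad D_{f_k}\le D_f+\rho_fD^2\le B\delta .
\]
Theorem~\ref{thm:inner} therefore holds with one $\Delta$ for all $k$. Let $\cL_k$ be the Lagrangian of the $k$th subproblem, and let $(z_k^*,\lambda_k^*)$ be the pair from Lemma~\ref{lem:mult}, so that $\lambda_k^*\in[0,B]$. Put $v_k=f_k(z_k^*)$ and $s_k=\|z_k^*-\tilde z_{k-1}\|^2$.

\medskip\noindent{\bf Descent.} At $\tilde z_k$, the proximal terms of $\cL_{k+1}$ vanish and those of $\cL_k$ are nonnegative. Hence, for $1\le k<K$,
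\begin{equation}\label{eq:chain}
v_{k+1}+\tfrac{\rho_f}{2}s_{k+1}\ \overset{\eqref{eq:growth}}{\le}\ \cL_{k+1}(\tilde z_k,\lambda_{k+1}^*)\ \le\ \cL_k(\tilde z_k,\lambda_{k+1}^*)\ \overset{\eqref{eq:gap}}{\le}\ v_k+\Delta .
\end{equation}
Sum over $k$, and use $s_1\le D^2$ and $v_1-v_K\le D_f+\rho_fD^2$:
\[
\mathbb E\,s_{\hat k}\le\sigma:=\frac{3D^2+2D_f/\rho_f}{K}+\frac{2\Delta}{\rho_f}.
\]

\medskip\noindent{\bf The KKT conditions.} We check Definition~\ref{def:kkt} with $(z,\lambda)=(z_{\hat k}^*,\lambda_{\hat k}^*)$. For every $k$ we have $\tilde h(z_k^*)\le\tilde h_k(z_k^*)\le0$. Combining \eqref{eq:growth} with \eqref{eq:gap} at $\lambda_k^*$ gives
\begin{equation}\label{eq:dist}
\|\tilde z_k-z_k^*\|^2\le2\Delta/\rho_f\le\sigma .
\end{equation}
From $\lambda_k^*\tilde h_k(z_k^*)=0$ and $\nabla_z\cL_k(z_k^*,\lambda_k^*)\in-\cN(z_k^*)$ we get
\begin{align*}
|\lambda_k^*\tilde h(z_k^*)|&=\lambda_k^*\rho\|x_k^*-\tilde x_{k-1}\|^2\le B\rho\,s_k,\\
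\res(z_k^*,\lambda_k^*)&\le\big\|2\rho_f(z_k^*-\tilde z_{k-1})+2\lambda_k^*\rho\,(x_k^*-\tilde x_{k-1};0)\big\|\le2(\rho_f+B\rho)\sqrt{s_k}.
\end{align*}
Square the second bound and average over $k$. This proves the theorem with
\[
\epsilon=\max\{1,\,B\rho,\,4(\rho_f+B\rho)^2\}\,\sigma=\cO(1/K)+\cO(1/T^2)+\cO(q^N). \tag*{$\square$}
\]

\section{Two Remarks on the Printed Statement}\label{app:reading}

Neither remark is used in the proofs above.

\medskip\noindent{\bf The other extrapolation weight.} Suppose the algorithm uses $\gamma_{t+1}/\gamma_t=\theta_t+2/\gamma_t$ in place of $\theta_t$. Keep $u_t$ as defined. Then $|e_t|\le5b+2Md_{t-1}/\gamma_t$, so the right side of \eqref{eq:onestep} gains $4\gamma_tBb+4BMd_{t-1}$. The first term adds $2Bb$ to $\Delta$. The second is absorbed by the unused negative terms of \eqref{eq:onestep}, because $d_0\le D$ and
\[
4BMd_t-\gamma_t\frac{\mu(t+1)}{4}d_t^2\le\frac{16B^2M^2}{\mu(t+1)^2},
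\]
which is summable in $t$. Both theorems therefore hold for this weight as well.

\medskip\noindent{\bf The residual must be squared.} The constants in \cite{sow}, like ours, do not depend on the dimension. We show that no such bound holds if Definition~\ref{def:kkt} requires $\mathbb E\res\le\epsilon$.

Let $\cX$ be the unit ball of $\mathbb R^p$ and let $\cY=[-1,1]$. Take
\[
f=\tfrac12x^\top Ax,\qquad A=\operatorname{diag}(2^{-1},\dots,2^{-p}),\qquad g=\tfrac12y^2,
\]
with $\rho_f=\frac12$, $\rho_g=\alpha=1$, $\rho=\frac32$ and $\delta=7$. No problem constant depends on $p$. Start at $\tilde x_0=p^{-1/2}(1,\dots,1)$ and let $K=2^p$.

Every $\tilde h_k$ is negative on $\cZ$, so $x_k^*=(I+A)^{-1}\tilde x_{k-1}$. By \eqref{eq:dist}, $\tilde x_k\to(I+A)^{-k}\tilde x_0$ as $T,N\to\infty$. Since $(1+2^{-i})^{2^i}<e<3$, for large $T$ and $N$ the $i$th coordinate of $\tilde x_k$ is at least $1/(3\sqrt p)$ whenever $2^{i-1}<k\le2^i$. Put $a_k=2^{-i}$ for these $k$, and $a_1=0$. Then $\mathbb Ea_{\hat k}=p/(2K)$ and $\mathbb Ea_{\hat k}^2\le1/K$.

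Here $\nabla_x\tilde h=0$, and the normals to $\cX$ at $x$ are nonnegative multiples of $x$. So for all $z$, $\lambda$ and $k$,
\[
\res(z,\lambda)\ge\|Ax\|\ge a_k\Big(\frac1{3\sqrt p}-\|z-\tilde z_k\|\Big).
\]
If $\mathbb E\res(z,\lambda)\le\epsilon$ and $\mathbb E\|z-\tilde z_{\hat k}\|^2\le\epsilon$, the Cauchy--Schwarz inequality gives $K\epsilon+\sqrt{K\epsilon}\ge\sqrt p/6$. A bound $\epsilon\le c\,(1/K+1/T^2+q^N)$ would give $K\epsilon\le2c$ for large $T$ and $N$, which is impossible once $p$ is large.

\end{document}
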